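# Polynomial Lower Bounds for Directional Convergence of Balanced Linear Networks under Multiclass Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the fast directional convergence of linear networks on spherically symmetric data survives when there are more than two classes. We consider gradient flow on the population cross-entropy loss, with standard Gaussian inputs labeled by a linear teacher that has $K$ nonempty classes. For teachers whose weight vectors form a simplex, we prove at every depth $N$, under balanced and centered initialization, that superpolynomial convergence is possible exactly when the simplex is regular. For $K\ge3$ and almost every simplex, each trajectory that converges to the teacher's direction has angle and classification error of exact order $t^{-2N/(N+2)}$. At depth one we treat all teachers. Convergence is superpolynomial on a set of initializations of positive measure exactly when the teacher's polytope is Minkowski indecomposable and its ray is invariant under the flow. For instance, the icosahedron has this property, while the dodecahedron does not.

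## 1 Introduction

**Directional convergence without a margin.** On separable data, the cross-entropy loss drives the weights to infinity, and the classifier is determined by their direction. For finite datasets, this direction approaches a maximum-margin solution, in general at a logarithmic rate [14, 12, 5]. Continuous data that accumulate on the decision boundary have no margin and behave differently.

**Two classes: fast convergence.** Lin, Sun and Zhang [7] studied noiseless binary labels on spherically symmetric inputs. They bounded the angle to the target by $e^{-\Omega(\sqrt t)}$ for logistic regression. For balanced deep linear networks whose initial predictor is neither zero nor opposite to the target, they obtained $e^{-\Omega(t)}$.

**Several classes: aligned or symmetric models.** Two recent works consider softmax regression with Gaussian inputs. Liu et al. [8] derive a $t^{-1/3}$ law for the loss under the ansatz that the student stays proportional to the teacher. Kühn, Thelge and Rosenow [6] analyze online SGD for an orthonormal teacher, in a high-dimensional limit with a permutation-symmetric ansatz. They observe that, without gradient noise, the error in their equations decays faster than any power of $t$.

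These results suggest that isotropic inputs suffice for fast convergence with any number of classes. We show that they do not. With two classes, the teacher's weight vectors automatically form a regular simplex, and an orthonormal teacher forms one too. Every other simplex converges at best polynomially.

### 1.1 Our Contributions

We work with gradient flow, standard Gaussian inputs and a fixed teacher with no empty class. Deep networks have balanced initialization and a centered last layer.

- **Exact lower bounds at every depth.** For a simplex teacher that is not regular, the angle either stays away from zero or is asymptotic to $Ct^{-mN/(N+2)}$. The integer $m\ge2$ and the constant $C>0$ do not depend on the initialization. For almost every simplex with $K\ge3$ we have $m=2$, so no depth reaches the rate $t^{-2}$ (Theorems 2 and 3).

- **A characterization for softmax regression.** At depth one, we identify two obstructions to superpolynomial convergence and prove that there are no others. The first is a gradient that pushes the student off the teacher's ray. The second is a deformation of the teacher, other than scaling, that preserves its labels (Theorem 1).

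- **A uniqueness principle.** If the gradient has no component off the teacher's ray to any order in the inverse weight norm, then it has none at any weight norm (Lemma 3). This lets us decide a question about $t\to\infty$ by a Taylor expansion at the origin.

### 1.2 Additional Related Work

**Population and multiclass analyses.** Meng et al. [10] prove directional convergence with any constant step size for the binary population problem on the sphere. Low-temperature expansions appear in [8], and the reduction to layers around pairwise decision boundaries appears in [6]. Our Lemma 2 carries out that reduction for general teachers. Regular simplices also arise in neural collapse [11], as a geometry produced by training. Here the geometry is given, and it determines the rate.

**Classical tools.** Deformation cones and indecomposable polytopes are studied in [13, 9]. Lemma 3 uses the idea of Borel summation [2], the Gumbel-max identity, the Varchenko–Gelfand relations among half-space indicators [15], and the polar form of a homogeneous distribution [3, Section 3.2]. The auxiliary Lemma 4 compares the flow with a regularized problem, in the spirit of [4].

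## 2 Preliminaries

Fix $K,d\ge2$. Adding the same vector to all rows of a weight matrix does not change its softmax probabilities. We therefore work in
$$\mathcal M=\{W\in\mathbb R^{K\times d}:\mathbf 1^\top W=0\}.$$
A teacher $V\in\mathcal M$ with rows $v_k$ assigns the label $y(x)=\arg\max_k v_k^\top x$. With $p_k(z)=e^{z_k}/\sum_je^{z_j}$, the loss is $L(W)=-\mathbb E\ln p_{y(x)}(Wx)$. It is convex, with
$$\nabla L(W)=\mathbb E\big[(p(Wx)-e_{y})x^\top\big],\qquad \langle X,\nabla^2L(W)X\rangle=\mathbb E\sum_{i<j}p_ip_j\big((X_i-X_j)^\top x\big)^2. \tag{1}$$
For $K=2$, this is the model of [7] up to constant rescalings.

**Notation.** We write $w_k,u_k,X_k$ for the rows of $W,U,X$. Matrix inner products, norms and angles $\theta(\cdot,\cdot)$ are Frobenius, with $\theta(0,\cdot)=\pi/2$. The classification error is $\operatorname{err}(W)$, and $\varphi$ is the standard Gaussian density. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=\Theta(g)$. Constants may depend on $V$ and the depth. Convergence is *superpolynomial* if the angle is $O(t^{-q})$ for every $q$. "Almost every" teacher or initialization refers to Lebesgue measure on $\mathcal M$.

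### 2.1 Data distribution assumption

**Assumption 1.** *The input is $x\sim\mathcal N(0,I_d)$, and $v_1,\dots,v_K$ are distinct vertices of their convex hull $P$. The latter condition says that every class has positive probability.*

This assumption is in force throughout. An edge $e=\{i,j\}$ of $P$ corresponds to a piece of the decision boundary,
$$\Gamma_e=\{x:v_i^\top x=v_j^\top x>v_k^\top x\text{ for all }k\ne i,j\}.$$
Let $\sigma_e=\int_{\Gamma_e}\varphi>0$ be its Gaussian surface area. Define
$$\mathcal T=\{X\in\mathcal M:X_i-X_j=\lambda_e(X)(v_i-v_j)\text{ for a scalar }\lambda_e(X),\text{ for each edge }e=\{i,j\}\},$$
and let $\mathcal C\subset\mathcal T$ be the cone on which all $\lambda_e$ are positive.

**Definition 1.** *The teacher is **indecomposable** if $\mathcal T=\mathbb RV$. It is **self-aligned** if $\nabla L(rV)\in\mathbb RV$ for all $r>0$.*

The first property is the usual Minkowski indecomposability of $P$, although we use only the definition above. It holds whenever all two-dimensional faces are triangles [13]. Indeed, the three factors $\lambda_e$ on a triangle must agree, and any two edges are linked by a chain of two-dimensional faces. In particular, simplices are indecomposable. The second property says that the ansatz of [8] is exact for hard labels.

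## 3 Warm-up: Softmax Regression Case

In this section we consider $\dot W=-\nabla L(W)$ on $\mathcal M$. Omitted proofs are in Appendix A.

### 3.1 Convergence of gradient flow for softmax regression

**Theorem 1.** *Under Assumption 1, there is $U_*\in\mathcal C$ such that $\theta(t):=\theta(W(t),U_*)\to0$ from every initialization. If $V$ is indecomposable, $U_*$ is a positive multiple of $V$. Moreover:*

*(i) If $V$ is indecomposable and self-aligned, then $\theta(t)\le e^{-\Omega(t^{2/3})}$ from every initialization.*

*(ii) If $V$ is indecomposable but not self-aligned, there are an integer $m\ge2$ and $C>0$ such that $\theta(t)\sim Ct^{-m/3}$ from every initialization.*

*(iii) If $V$ is decomposable, there is $q<\infty$ such that $\limsup_{t\to\infty} t^q\theta(t)=\infty$ from almost every initialization.*

The next proposition shows how restrictive case (i) is.

**Proposition 1.** *(i) A simplex teacher is self-aligned if and only if it is regular.*

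*(ii) For $K\ge3$, almost every teacher fails to be self-aligned.*

*(iii) Suppose a group of orthogonal maps permutes the $v_k$ transitively, and the stabilizer of $v_1$ fixes only the multiples of $v_1$ in $\operatorname{span}\{v_k\}$. Then $V$ is self-aligned, and its nonzero singular values are equal.*

### 3.2 Basic properties for the proof of Theorem 1

Let $L_\infty(W)=\mathbb E[\max_kw_k^\top x-w_y^\top x]$. This function is continuous and positively homogeneous, and $0\le L_\infty<L$.

**Lemma 1.** *(i) Every $U\in\mathcal C$ gives the same labels as $V$ almost everywhere. Hence it satisfies Assumption 1, with the same edges and the same sets $\Gamma_e$. For $X\in\mathcal T$, every $k$ and almost every $x$,*
$$|(X_y-X_k)^\top x|\le C_U\|X\|\,(u_y-u_k)^\top x.$$

*(ii) If $L_\infty(X)=0$, then $X\in\overline{\mathcal C}$.*

*(iii) There is $c>0$ such that $L(W)\ge c/(1+\|w_i-w_j\|)$ for every $W$ and every edge $\{i,j\}$.*

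*(iv) If $V$ is indecomposable, then $\operatorname{err}(W)\asymp\theta(W,V)$ whenever this angle is small enough.*

For $U\in\mathcal C$, define a number $\Phi(U)$ and a symmetric operator $H_U$ on $\mathcal M$ by the following sums over edges:
$$\Phi(U)=\frac{\pi^2}{6}\sum_{e=\{i,j\}}\frac{\sigma_e}{\|u_i-u_j\|},\qquad \langle X,H_UX\rangle=\sum_{e=\{i,j\}}\int_{\Gamma_e}\frac{((X_i-X_j)^\top x)^2}{\|u_i-u_j\|}\,\varphi(x).$$
Since $\Gamma_e$ spans $(v_i-v_j)^\perp$, the kernel of $H_U$ is $\mathcal T$.

**Lemma 2.** *Fix $U\in\mathcal C$. As $r\to\infty$ and $U'\to U$ in $\mathcal M$,*
$$r(L-L_\infty)(rU')\to\Phi(U),\qquad r\nabla^2L(rU')\to H_U.$$
*In addition, $r\nabla L(rU)\to0$ and $-r^2\langle U,\nabla L(rU)\rangle\to\Phi(U)$.*

**Lemma 3.** *Let $g(r)=-\nabla L(rV)$. There are $g_2,g_3,\ldots\in\mathcal M$ such that, for every $n\ge2$,*
$$g(r)=\sum_{j=2}^ng_jr^{-j}+O(r^{-n-1})\qquad(r\to\infty). \tag{2}$$
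*If all the $g_j$ lie in a linear subspace of $\mathcal M$, then $g(r)$ lies in that subspace for every $r>0$.*

The second assertion is the main technical step. It does not follow from the analyticity of $g$. A component such as $e^{-r}$, for example, would be invisible in Eq. (2).

**Lemma 4.** *Every trajectory satisfies $t^{-1/3}W(t)\to U_*$, where $U_*$ is the unique minimizer of $\Phi(U)+\|U\|^2/6$ over $\mathcal C$.*

### 3.3 Proof sketch of Theorem 1

**Step 1:** Lemma 4 gives the limiting direction and the scale $r\asymp t^{1/3}$.

**Step 2:** Suppose $V$ is indecomposable. By Lemma 2, an angular displacement $\theta$ produces a restoring gradient of order $\theta$. It competes with the first term $g_mr^{-m}$ of Eq. (2) that is not parallel to $V$, which gives $\theta\asymp r^{-m}$. By Lemma 3, such a term exists unless $V$ is self-aligned. The full proof of (i) and (ii) is the case $N=1$ of Section 4.3.

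**Step 3:** Suppose $V$ is decomposable. The curvature along $\mathcal T$ is only $O(r^{-3})=O(1/t)$, so differences in these directions decay at most polynomially. Appendix A.6 deduces (iii).

## 4 Deep Linear Networks

We now let $W=W_N\cdots W_1$, run gradient flow on the factors, and put $\theta(t)=\theta(W(t),V)$. The flow exists for all time, because the integral of its squared speed is bounded by the initial loss.

### 4.1 Main results for deep linear networks

**Assumption 2 (needed only for $N\ge2$).** *The teacher has rank $\min\{K-1,d\}$, and all hidden widths are at least this rank. At time zero, $\mathbf 1^\top W_N=0$ and $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for $1\le j<N$.*

By the singular value decomposition, every matrix in $\mathcal M$ has such a factorization. The condition $\mathbf 1^\top W_N=0$ persists because $\mathbf 1^\top\nabla L=0$. For balanced initialization, Arora, Cohen and Hazan [1, Theorem 1] show that
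$$\dot W=-\mathcal A_W\nabla L(W),\qquad \mathcal A_WX=\sum_{j=1}^N(WW^\top)^{\frac{j-1}N}X(W^\top W)^{\frac{N-j}N}, \tag{3}$$
where a zeroth power is the identity. Define
$$m=\inf\{j\ge2:\mathcal A_Vg_j\notin\mathbb RV\}\in\{2,3,\dots\}\cup\{\infty\}.$$

**Theorem 2.** *Let $N\ge1$, let Assumptions 1 and 2 hold, and let $V$ be indecomposable. Each trajectory satisfies either $\liminf_{t\to\infty}\theta(t)>0$ or $\theta(t)\to0$. The latter holds whenever the loss falls below a constant $\varepsilon_0(V,N)>0$, and it always holds if $N=1$.*

*If $\theta(t)\to0$, then $\|W(t)\|\asymp t^{N/(N+2)}$, $\operatorname{err}(W(t))\asymp\theta(t)$, and:*

*(i) If $m<\infty$, then $\theta(t)\sim Ct^{-mN/(N+2)}$, where $C>0$ depends only on $V$ and $N$.*

*(ii) If $m=\infty$, then $\theta(t)=\exp(-\Theta(t^{2N/(N+2)}))$, unless $\theta(t)$ is eventually zero.*

*Finally, $m=\infty$ if and only if $V$ is self-aligned and, when $N\ge2$, its nonzero singular values are equal.*

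A simplex teacher is indecomposable and has the required rank. In this case the criterion becomes explicit.

**Theorem 3.** *Let $3\le K\le d+1$ and $N\ge1$, and suppose the $v_k$ are affinely independent.*

*(i) We have $m=\infty$ if and only if $P$ is a regular simplex.*

*(ii) For almost every such teacher, $m=2$. Hence, under Assumptions 1 and 2, every trajectory has $\theta(t)=\Omega(t^{-2N/(N+2)})$, and every trajectory with $\theta(t)\to0$ has*
$$\theta(t)\asymp\operatorname{err}(W(t))\asymp t^{-2N/(N+2)}.$$

*(iii) If $K=3$ and $N=1$, then $m=2$ for every triangle that is not equilateral.*

The proof is in Appendix B.3.

**Comparison.** The lower bound in Theorem 3 keeps the favorable conditions of [7]: spherically symmetric inputs, noiseless linear labels, exact population gradients and exact balancedness. It holds even if the initial predictor is the teacher itself. Part (i) also shows that the superpolynomial decay noted in [6] is lost, in any fixed dimension, under every small perturbation that makes the teacher's simplex irregular.

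### 4.2 Technical lemmas for analyzing deep linear networks

Assume the hypotheses of Theorem 2 and write $A=\mathcal A_V$. Every summand in Eq. (3) is symmetric and positive semidefinite on $\mathcal M$. By the rank assumption, the first or the last summand is positive definite at $V$, so $A$ is too. Let $\langle X,X'\rangle_*=\langle X,A^{-1}X'\rangle$, with norm $|\cdot|$. Let $Q$ be the orthogonal projection onto the complement of $V$ for this inner product.

The operator $J=AH_V$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$, is positive semidefinite, and has kernel $\mathbb RV$. Its least eigenvalue $\lambda$ on the range of $Q$ is therefore positive. Near the teacher's ray, we use the coordinates
$$W=r(V+Z),\qquad QZ=Z,\qquad d\tau=r^{1-2/N}dt.$$
A prime denotes $d/d\tau$. Put $\alpha=\Phi(V)/|V|^2>0$.

**Lemma 5.** *As $r\to\infty$ and $Z\to0$,*
$$(\ln r)'=(\alpha+o(1))r^{-2}+o(|Z|),\qquad Z'=QAg(r)-JZ+o(|Z|). \tag{4}$$

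**Lemma 6.** *There are $R_1,\delta>0$ such that every trajectory entering $\{r>R_1,\ |Z|<\delta\}$ satisfies $\tau\to\infty$, $r\to\infty$ and $Z\to0$.*

Both lemmas are proved in Appendix B.

### 4.3 Proof of Theorem 2

**Step 1: Entering the region of Lemma 6.** Suppose $\theta(t_n)\to0$ along a sequence $t_n\to\infty$. If $\|W(t_n)\|$ is unbounded, Lemma 6 applies. Otherwise a subsequence tends to $\rho V$ with $\rho\ge0$, and $L(W(t))$ decreases to $L(\rho V)$. We rule this out using
$$\langle V,\nabla L(W)\rangle=-\mathbb E\sum_kp_k(Wx)(v_y-v_k)^\top x<0\quad\text{for all }W.$$
If $\rho=0$, a first-order expansion gives $L(W(t_n))<L(0)$ far along the subsequence, a contradiction. If $\rho>0$, then on a ball around $\rho V$ the speed is bounded and $\frac{d}{dt}L\le-c<0$. Each visit to the concentric ball of half the radius is then followed by a fixed decrease of the loss, again a contradiction.

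Next, $L(W_n)\to0$ implies $\|W_n\|\to\infty$ and $L_\infty(W_n/\|W_n\|)\to0$. Lemma 1(ii) then gives $\theta(W_n,V)\to0$. Thus some sublevel set $\{L<\varepsilon_0\}$ lies in the region of Lemma 6. For $N=1$, every trajectory enters this region by Lemma 4.

**Step 2: Rates.** For an integer $2\le j\le m$, put $X=r^jZ$. Eqs. (2) and (4) give
$$X'=QAg_j-JX+o(1)+o(|X|).$$
Hence $\xi=|X-J^{-1}QAg_j|$ eventually satisfies $\xi'\le-\lambda\xi/2+o(1)$, so
$$r^jZ\to J^{-1}QAg_j. \tag{5}$$
Taking $j=2$ shows that $Z=O(r^{-2})$. Eq. (4) now gives $rr'\to\alpha$, that is, $\dot r\sim\alpha r^{-2/N}$. Therefore
$$r\sim\Big(\frac{N+2}{N}\alpha t\Big)^{N/(N+2)},\qquad \tau\sim\frac{r^2}{2\alpha}.$$

If $m<\infty$, the limit in Eq. (5) for $j=m$ is not a multiple of $V$, and (i) follows. If $m=\infty$, Lemma 3 gives $QAg\equiv0$. Then eventually $-C|Z|\le|Z|'\le-\lambda|Z|/2$, which proves (ii). The statement on the error is Lemma 1(iv).

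**Step 3: The criterion.** By Lemma 3, $m=\infty$ if and only if $Ag(r)\in\mathbb RV$ for all $r>0$. For $N=1$, this is self-alignment.

Let $N\ge2$. By Eq. (1), $\frac{dg}{dr}(0)=-V/K$, so the condition forces $AV\in\mathbb RV$. Since $AV=N(VV^\top)^{1-1/N}V$, this says that the nonzero singular values of $V$ are equal. When they are equal, $Ag(r)\in\mathbb RV$ is equivalent to $g(r)\in\mathbb RV$. $\square$

## 5 Examples

**Regular polytopes.** The teachers below are all self-aligned by Proposition 1(iii). The table gives their behavior under softmax regression.

| Teacher | Indecomposable | Directional convergence |
|---|---|---|
| Regular simplex, icosahedron, cross-polytope of dimension at least 3 | Yes | $e^{-\Omega(t^{2/3})}$ from every initialization |
| Cube, dodecahedron, regular polygon with $K\ge4$ | No | Not superpolynomial, from almost every initialization |

In the first row, all two-dimensional faces are triangles. In the second row, moving the supporting plane of one facet slightly, parallel to itself, preserves all edge directions and is not a homothety.

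**The leading term does not decide the rate.** Let $N=d=2$, and take the triangle with vertices $(\pm1,0)$ and $(0,h)$, translated to be centered. Appendix B.3 shows that $m>2$ exactly when
$$4\sqrt3\,h=(1+h^2)^{3/2}+4. \tag{6}$$
Besides the equilateral solution $h=\sqrt3$, this equation has a root in $(0,1)$, as one sees by comparing both sides at the endpoints. For that triangle, Theorem 3(i) gives $2<m<\infty$. A leading-order calculation could not distinguish it from a regular simplex.

## 6 Conclusion

On Gaussian inputs, the fast directional convergence of [7] extends to regular simplices and to no other simplex, at any depth under balanced, centered initialization. For softmax regression, it extends precisely to the indecomposable, self-aligned teachers.

Our rates are asymptotic for a fixed teacher, and the constants are not uniform. We have not listed all self-aligned polytopes, proved global convergence for deep networks, or treated other spherically symmetric distributions. For decomposable teachers, our lower bound concerns the angle and not the classification error.

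## References

[1] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[2] G. H. Hardy. *Divergent Series*. Oxford, 1949.

[3] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[4] Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.

[5] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

[6] M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341, 2026.

[7] D. Lin, R. Sun, Z. Zhang. Faster directional convergence of linear neural networks under spherically symmetric data. NeurIPS, 2021.

[8] Y. Liu, Z. Liu, C. Pehlevan, J. Gore. Universal one-third time scaling in learning peaked distributions. ICML, 2026. arXiv:2602.03685.

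[9] P. McMullen. Representations of polytopes and polyhedral sets. *Geometriae Dedicata*, 1973.

[10] S. Y. Meng, B. Goujaud, A. Orvieto, C. De Sa. Gradient descent on logistic regression: Do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025.

[11] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[12] H. Ravi, C. Scott, D. Soudry, Y. Wang. The implicit bias of gradient descent on separable multiclass data. NeurIPS, 2024.

[13] G. C. Shephard. Decomposable convex polyhedra. *Mathematika*, 1963.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[15] A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 1987.

## A Missing Proofs in Section 3

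### A.1 Proof of Lemma 1

Proof of (i): For almost every $x$, the scores $v_k^\top x$ are distinct. As in the simplex method, there is then an edge path from $v_k$ to $v_y$ along which the score increases. Let $\delta_e>0$ be its increments. For $X\in\mathcal T$,
$$(X_y-X_k)^\top x=\sum_e\lambda_e(X)\delta_e.$$
This is positive when $X=U$ and $k\ne y$, so the labels agree. Comparing the sums for $X$ and $U$ gives the inequality.

Proof of (ii): By continuity, $X_i^\top x=\max_kX_k^\top x$ on the closure of class $i$. Hence $X_i-X_j$ is orthogonal to $\Gamma_e$ for each edge $e=\{i,j\}$, and so it is a multiple of $v_i-v_j$. Testing at an interior point of class $i$ shows that the multiple is nonnegative.

For the remaining parts, fix for each edge a closed ball $B_e$ centered on $\Gamma_e$, on which the teacher scores of $i$ and $j$ exceed all others. Let $n$ be the unit vector along $v_i-v_j$.

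Proof of (iii): Consider pairs $x'\pm sn\in B_e$ with $x'\perp n$, $s>0$ and $s\|w_i-w_j\|\le1$. Their labels are $i$ and $j$. Their student margins against the other label sum to $2s\,n^\top(w_i-w_j)\le2$. Thus one of the two points has loss at least $\ln(1+e^{-1})$. Integrating over these pairs proves the claim.

Proof of (iv): Rescale $W$ to $V+X$ with $X\perp V$, so that $\|X\|\asymp\theta(W,V)$. A mistake requires the two models to order some pair of classes differently. Hence
$$\operatorname{err}(W)\le\frac1\pi\sum_{i<j}\theta(w_i-w_j,v_i-v_j)=O(\|X\|).$$
Conversely, since $\mathcal T=\mathbb RV$, there is an edge for which the component $b$ of $X_i-X_j$ orthogonal to $n$ has $\|b\|\ge c\|X\|$. The points $x'+sn\in B_e$ with $s$ strictly between $0$ and $-b^\top x'/n^\top(w_i-w_j)$ are misclassified. Their probability is at least $c'\|b\|$. $\square$

### A.2 Proof of Lemma 2

Partition $\mathbb R^d$ according to the pair $\{i,j\}$ carrying the two largest entries of $U'x$. On that piece, write
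$$x=x'+\frac{s}{r\ell'}n',\qquad \ell'=\|u_i'-u_j'\|,\quad n'=\frac{u_i'-u_j'}{\ell'},\quad x'\perp n'.$$
The Jacobian is $1/(r\ell')$. Identify $n'^\perp$ with $(u_i-u_j)^\perp$ by rotations that tend to the identity.

On this piece, $1-\max_kp_k\le Ke^{-|s|}$. Consider the integrands of $L-L_\infty$, of the Hessian form at a fixed $X$, and (when $U'=U$) of the gradient. After multiplication by $\varphi$, each is bounded by $Ce^{-|s|-\|x'\|^2/4}$.

No three vertices are collinear, so for almost every $x'$ no third score ties with $u_i^\top x'=u_j^\top x'$. If a third score is larger, the point is eventually outside the piece. Otherwise $e=\{i,j\}$ is an edge, $x'\in\Gamma_e$, and the three integrands tend to
$$\ln(1+e^{-|s|}),\qquad \frac{e^s}{(1+e^s)^2}\big((X_i-X_j)^\top x'\big)^2,\qquad -\frac{\operatorname{sgn}s}{1+e^{|s|}}(e_i-e_j)x'^\top.$$
The factors depending on $s$ integrate to $\pi^2/6$, $1$ and $0$. Dominated convergence gives the first three limits.

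Finally, $r\mapsto L(rU)$ is convex and asymptotic to $\Phi(U)/r$. Its derivative at $r$ lies between its difference quotients on $[(1-\epsilon)r,r]$ and $[r,(1+\epsilon)r]$. Letting $r\to\infty$ and then $\epsilon\to0$ gives the last limit. $\square$

### A.3 Proof of Lemma 3

We construct a real-analytic function $B:\mathbb R\to\mathcal M$ of polynomial growth such that
$$g(r)=\int_0^\infty e^{-\rho^2/2}B(\rho/r)\,d\rho\qquad\text{for all }r>0. \tag{7}$$

**Step 1: Reduction to translated cones.** Let $G_1,\dots,G_K$ be independent standard Gumbel variables. The Gumbel-max identity states that $p_k(z)$ is the probability that $k$ maximizes $z_j+G_j$. Fix $k$, and for $j\ne k$ put
$$a_j=v_k-v_j,\qquad b_j=G_k-G_j,\qquad \chi_j=\mathbb 1\{a_j^\top x+b_j/r>0\}.$$
Then $p_k(rVx)=\mathbb E_G\prod_{j\ne k}\chi_j$.

For each linearly dependent family $(a_j)_{j\in I}$, fix a nontrivial relation $\sum_{j\in I}\gamma_ja_j=0$. Choose its sign so that $\sum\gamma_jb_j\le0$. Then $\sum\gamma_j(a_j^\top x+b_j/r)\le0$ for all $x$, and hence
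$$\prod_{j\in I:\,\gamma_j\ge0}\chi_j\prod_{j\in I:\,\gamma_j<0}(1-\chi_j)=0\quad\text{for almost every }x.$$
Expanding this relation expresses $\prod_{j\in I}\chi_j$ through products over proper subsets of $I$. By induction,
$$\prod_{j\ne k}\chi_j=\sum_Ic_I(G)\prod_{j\in I}\chi_j\quad\text{for almost every }x,$$
where the sum runs over linearly independent families. The coefficients $c_I(G)$ are bounded and measurable, and they do not depend on $x$ or $r$.

For an independent family, let $\zeta_I(G)$ be the least-norm solution of $a_j^\top\zeta=b_j$, $j\in I$. It is linear in $G$. With the cone $C_I=\{x:a_j^\top x>0\text{ for }j\in I\}$, we obtain
$$\mathbb E[p_k(rVx)x]=\sum_I\mathbb E_G\big[c_I(G)f_I(\zeta_I(G)/r)\big],\qquad f_I(\zeta)=\int_{C_I}(x-\zeta)\varphi(x-\zeta)\,dx. \tag{8}$$

**Step 2: One cone.** Let $T$ be $(2\pi)^{-d}$ times the Fourier transform of the vector-valued tempered distribution $\nabla\mathbb 1_{C_I}$. Then
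$$f_I(\zeta)=\langle\nabla\mathbb 1_{C_I},\varphi(\cdot-\zeta)\rangle=\langle T,\phi\rangle,\qquad \phi(\xi)=e^{-\|\xi\|^2/2+\mathrm i\xi^\top\zeta}.$$
The distribution $\nabla\mathbb 1_{C_I}$ is homogeneous of degree $-1$, so $T$ is homogeneous of degree $1-d$. That is, $\langle T,f(\rho\,\cdot)\rangle=\rho^{-1}\langle T,f\rangle$ for every Schwartz function $f$ and every $\rho>0$.

Choose $\eta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the origin, and let $\beta(\xi)=-\xi^\top\nabla\eta(\xi)$. The function
$$\rho\longmapsto\langle T,\eta(\cdot/\rho)\phi\rangle=\rho\,\langle T,\eta\,\phi(\rho\,\cdot)\rangle$$
tends to $0$ as $\rho\to0$ and to $\langle T,\phi\rangle$ as $\rho\to\infty$. Its derivative is $\rho^{-1}\langle T,\beta(\cdot/\rho)\phi\rangle=\langle\beta T,\phi(\rho\,\cdot)\rangle$.

The distribution $\beta T$ has compact support away from the origin, and hence some finite order $M$. On a neighborhood of this support, the integrals below converge uniformly with all their $\xi$-derivatives. Substituting $\rho\mapsto\rho/\|\xi\|$ therefore gives
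$$f_I(\zeta)=\Big\langle\beta T,\int_0^\infty\phi(\rho\,\cdot)\,d\rho\Big\rangle=\int_0^\infty e^{-\rho^2/2}\psi_I(\rho\zeta)\,d\rho, \tag{9}$$
where
$$\psi_I(\zeta)=\big\langle\beta T,\ \|\xi\|^{-1}e^{\mathrm i\zeta^\top\xi/\|\xi\|}\big\rangle.$$
This function is entire on $\mathbb C^d$ and satisfies $\|\psi_I(\zeta)\|\le C(1+\|\zeta\|)^Me^{\|\operatorname{Im}\zeta\|}$.

**Step 3: Averaging.** We have $\mathbb Ee^{\epsilon\|G\|}<\infty$ for small $\epsilon>0$. Consequently,
$$s\longmapsto\sum_I\mathbb E_G\big[c_I(G)\psi_I(s\zeta_I(G))\big]$$
is holomorphic in a strip around the whole real axis, and it is $O((1+|s|)^M)$ on that axis. Here $M$ is the largest of the finitely many orders.

Insert Eq. (9) into Eq. (8) for each $k$, and apply Fubini's theorem. The remaining term $\mathbb E[e_yx^\top]$ of $g(r)$ is constant and contributes a constant to $B$. Taking real parts and projecting onto $\mathcal M$ proves Eq. (7).

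**Step 4: Conclusion.** Let $B_j$ be the Taylor coefficients of $B$ at zero. For real $s$, the remainder after degree $n$ is at most $C_n|s|^{n+1}(1+|s|)^M$. Thus Eq. (7) gives an asymptotic expansion with coefficients
$$g_j=B_j\int_0^\infty\rho^je^{-\rho^2/2}\,d\rho.$$
Lemma 2 shows that $g_0=g_1=0$.

The integrals above are positive. A linear functional that annihilates all $g_j$ therefore annihilates all $B_j$. By analyticity it annihilates $B(s)$ for every real $s$, and by Eq. (7) it annihilates $g(r)$ for every $r>0$. $\square$

### A.4 Proof of Lemma 4

On $\mathcal C$, the length $\|u_i-u_j\|$ of each edge is linear in $U$. Hence $\Psi=\Phi+\|\cdot\|^2/6$ is strongly convex. It diverges at the relative boundary and at infinity, so it has a unique minimizer $U_*$.

Let $\Psi_t(U)=t^{1/3}L(t^{1/3}U)+\|U\|^2/6$ on $\mathcal M$. By Lemma 2, $\Psi_t(U_*)\to\Psi(U_*)$. The minimizers of $\Psi_t$ are therefore bounded and have bounded values as $t\to\infty$. Since $\Psi_t\ge t^{2/3}L_\infty$, each of their limit points lies in $\overline{\mathcal C}$ by Lemma 1(ii), and then in $\mathcal C$ by Lemma 1(iii). Lemma 2 now gives $\liminf_t\min\Psi_t\ge\Psi(U_*)$. Thus $\Psi_t(U_*)-\min\Psi_t\to0$.

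The curve $U(t)=t^{-1/3}W(t)$ satisfies $t\dot U=-\nabla\Psi_t(U)$. By strong convexity,
$$\frac{d}{d\ln t}\,\frac12\|U-U_*\|^2\le\Psi_t(U_*)-\Psi_t(U)-\frac16\|U-U_*\|^2\le o(1)-\frac16\|U-U_*\|^2.$$
Hence $U(t)\to U_*$. $\square$

### A.5 Proof of Proposition 1

Proof of (iii): The vectors $\mathbb E[p_1(rVx)x]$, $\mathbb E[\mathbb 1_{\{y=1\}}x]$ and $V^\top Vv_1$ lie in $\operatorname{span}\{v_k\}$ and are fixed by the stabilizer of $v_1$. Each is therefore a multiple of $v_1$. By transitivity, the same multiples occur for every $k$. The first two vectors give self-alignment, and the third gives equality of the nonzero singular values. This also proves the "if" direction of (i).

For the other claims, suppose $V$ is self-aligned. Then $\mathbb E[p(rVx)x^\top]=\nabla L(rV)-\nabla L(0)$ lies in $\mathbb RV$ for all $r\ge0$. If $\sum_jz_j=0$, the coefficient of $r^3$ in $Kp_k(rz)$ is
$$\frac{z_k^3}{6}-\frac{z_k}{2K}\sum_jz_j^2-\frac1{6K}\sum_jz_j^3.$$
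Set $z=Vx$, multiply by $x$ and take expectations. With $S=V^\top V/K$ and $\mu=\frac1K\sum_j\|v_j\|^2v_j$, the result is $\frac12[(\|v_k\|^2-\operatorname{tr}S)v_k-2Sv_k-\mu]$. Thus there is a scalar $c$ such that
$$\|v_k\|^2v_k-2Sv_k-\mu=cv_k\qquad\text{for all }k. \tag{10}$$

Proof of (i) for $K\ne4$: Put $\Pi=I-\mathbf 1\mathbf 1^\top/K$, $\Sigma=VV^\top$ and $D=\operatorname{diag}(\|v_k\|^2)$. For a simplex, the pseudoinverse satisfies $VV^+=\Pi$. Multiplying the matrix form of Eq. (10) by $V^+$ gives
$$\Pi D\Pi-\frac2K\Sigma=c\Pi.$$
The diagonal entries show that $(1-4/K)\|v_k\|^2$ does not depend on $k$. Hence $D$ is scalar and $\Sigma$ is a multiple of $\Pi$, so the simplex is regular.

Proof of (i) for $K=4$: Write
$$Vx=(a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c).$$
This change of coordinates on $\mathbf 1^\perp$ is a multiple of an isometry, and $(a,b,c)$ is a nondegenerate centered Gaussian vector. In these coordinates, $\ln\sum_ke^{z_k}$ becomes
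$$f=\ln4+\ln\cosh a+\ln\cosh b+\ln\cosh c+\ln(1+\tanh a\tanh b\tanh c).$$
Gaussian integration by parts gives $\mathbb E[p(rVx)x^\top]=r\,\mathbb E[\nabla p(rVx)]V$. Since $V$ has rank three, self-alignment implies that $\mathbb E[(\nabla^2f)(ra,rb,rc)]$ is a scalar matrix for every $r>0$. The terms of $f$ of degrees four and six are
$$-\frac{a^4+b^4+c^4}{12}\qquad\text{and}\qquad\frac{a^6+b^6+c^6}{45}-\frac{a^2b^2c^2}{2}.$$

The first forces $a,b,c$ to have equal variances, which we scale to one. Denote their correlations by $\rho_{ab},\rho_{ac},\rho_{bc}$. The expected Hessian of the second has diagonal entries of the form $1-2\rho_{bc}^2$ and off-diagonal entries of the form $-2(\rho_{ab}+2\rho_{ac}\rho_{bc})$. Hence the correlations have a common absolute value $\rho$, and $\rho=2\rho^2$.

If $\rho=1/2$, their product is $-1/8$. The covariance matrix then has determinant $1-\frac34-\frac14=0$, a contradiction. Thus $\rho=0$, and the simplex is regular.

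Proof of (ii): The existence of $c$ in Eq. (10) is an algebraic condition on $V\in\mathcal M$, since it says that certain $2\times2$ minors vanish. It suffices to find one matrix in $\mathcal M$ that violates it. For $K=3$, any non-equilateral triangle does. For $K\ge4$, take distinct collinear rows. Eq. (10) would make their $K$ coordinates the roots of a single monic cubic. $\square$

### A.6 Proof of Theorem 1(iii)

We use an invariant-cone argument, as in stable manifold theory. Let $U=U_*/\|U_*\|$, and write $W=rU+Y$ with $Y\perp U$. Consider the tube $\Omega=\{r\ge R,\ \|Y\|\le r^{-2}\}$ for large $R$.

**Step 1: Curvature in the tube.** Write $H=\nabla^2L(W)$. For $X\in\mathcal T$ and $X'\perp\mathcal T$,
$$\|H\|_{\rm op}\le\frac Cr,\qquad \langle X',HX'\rangle\ge\frac cr\|X'\|^2,\qquad \langle X,HX\rangle\le\frac C{r^3}\|X\|^2. \tag{11}$$
The first two bounds follow from Lemma 2.

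For the third, the Hessian integrand in Eq. (1) is the variance of $X_k^\top x$ under $p$. It is therefore at most $\sum_kp_k((X_y-X_k)^\top x)^2$. With $\delta_{jk}=(u_j-u_k)^\top x$, we have $p_k\le e^{-r\delta_{yk}+2\|x\|}$. Lemma 1(i) gives
$$\langle X,HX\rangle\le C\|X\|^2\sum_{j\ne k}\mathbb E\big[\delta_{jk}^2e^{-r|\delta_{jk}|+2\|x\|}\big]=O(r^{-3})\|X\|^2.$$
By Cauchy–Schwarz, the block of $H$ between $\mathcal T$ and $\mathcal T^\perp$ has norm $O(r^{-2})$.

**Step 2: Comparing two trajectories.** In $\Omega$, we have $\nabla L(W)=\nabla L(rU)+O(r^{-3})$. Lemma 2, and Lemma 3 applied to the teacher $U$, give
$$\|\nabla L(W)\|=O(r^{-2}),\qquad \nu:=\dot r=-\langle U,\nabla L(W)\rangle\asymp r^{-2}.$$
We may therefore use $r$ as time. The vector field becomes $-\nabla L/\nu$, and its derivative in a direction $\Delta$ is
$$-\frac{H\Delta}{\nu}-\frac{\langle U,H\Delta\rangle}{\nu^2}\nabla L.$$

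Take two trajectories that stay in $\Omega$. Write their difference at equal $r$ as $\Delta_1+\Delta_2$, with $\Delta_1\in\mathcal T$ and $\Delta_2\perp\mathcal T$. The sections of $\Omega$ are convex, so we can integrate the above derivative along the segment joining the trajectories. For large $R$, Eq. (11) yields constants $c_1,C_1>0$ with
$$\frac{d\|\Delta_1\|}{dr}\ge-C_1\Big(\frac{\|\Delta_1\|}r+\|\Delta_2\|\Big),\qquad \frac{d\|\Delta_2\|}{dr}\le-c_1r\|\Delta_2\|+C_1\|\Delta_1\|.$$

Put $M=2C_1/c_1$. Where $r\|\Delta_2\|=M\|\Delta_1\|>0$,
$$\frac d{dr}\big(r\|\Delta_2\|-M\|\Delta_1\|\big)\le\big(-C_1r+O(1/r)\big)\|\Delta_1\|<0,$$
after increasing $R$. Inside the cone $r\|\Delta_2\|\le M\|\Delta_1\|$, the quantity $r^{C_1(1+M)}\|\Delta_1\|$ is nondecreasing. Thus a difference that starts in $\mathcal T\setminus\{0\}$ stays in this cone, and its norm stays above a positive multiple of $r^{-C_1(1+M)}$.

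**Step 3: Fast trajectories form a null set.** Fix $q>\max\{2,C_1(1+M)\}$. For an integer $n\ge R$, let $\mathcal S_n$ be the closed set of points in the hyperplane $\{r=n\}$ whose forward trajectories satisfy $r\ge n$ and $\|Y\|\le r^{-q}$.

By Step 2, distinct points of $\mathcal S_n$ cannot differ by an element of $\mathcal T$. Since $V$ is decomposable, $\mathcal T\cap U^\perp\ne\{0\}$. By Fubini's theorem, $\mathcal S_n$ is null in its hyperplane. The flow is a smooth map from $\mathbb R\times\{r=n\}$ to $\mathcal M$, and these spaces have equal dimension. Hence the trajectories through $\mathcal S_n$ form a null set.

If $\theta(t)=O(t^{-q})$, then Lemma 4 gives $\|Y\|=r\tan\theta=O(r^{1-3q})$. Such a trajectory meets some $\mathcal S_n$. Taking the union over $n$ completes the proof. $\square$

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 5

For $N\ge2$, matrices in $\mathcal M$ near $V$ have constant rank, and their nonzero singular values stay away from zero. Hence $W\mapsto\mathcal A_W$ is smooth there. This is also true for $N=1$, where $\mathcal A_W$ is the identity. By homogeneity,
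$$\mathcal A_{r(V+Z)}=r^{2-2/N}(A+O(|Z|)).$$
Lemma 2 gives
$$\nabla L(W)=-g(r)+\int_0^1r\nabla^2L(r(V+sZ))Z\,ds=-g(r)+H_VZ+o(|Z|).$$
Since $g(r)\to0$, Eq. (3) becomes
$$(\ln r)'(V+Z)+Z'=Ag(r)-JZ+o(|Z|).$$
Take the inner product $\langle V,\cdot\rangle_*$ and use $\langle V,g(r)\rangle\sim\Phi(V)r^{-2}$. This gives the first equation in (4). In particular $(\ln r)'=o(1)$, and applying $Q$ gives the second. $\square$

### B.2 Proof of Lemma 6

By Lemma 3, there is $C_0>0$ with $|QAg(r)|\le C_0r^{-2}$ for $r\ge1$. Put $\kappa=\alpha/(4C_0)$. By Lemma 5, we can choose $\delta$ small and then $R\ge1$ large, so that $C_0R^{-2}<\lambda\delta/2$ and, on $\{r\ge R,\ |Z|\le\delta\}$,
$$(\ln r)'\ge\frac{\alpha}{2r^2}-\frac{\kappa\lambda}2|Z|,\qquad |Z|'\le\frac{C_0}{r^2}-\frac\lambda2|Z|.$$
Consequently,
$$(\ln r-\kappa|Z|)'\ge\frac{\alpha}{4r^2}. \tag{12}$$
Let $R_1=Re^{\kappa\delta}$. A trajectory with $r>R_1$ and $|Z|<\delta$ cannot later reach $|Z|=\delta$, because $|Z|'<0$ there. By Eq. (12), it cannot reach $r=R$ either.

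For $N\ge2$, we have $\tau\to\infty$ because $r\ge R$. For $N=1$, the gradient is bounded, so $r=O(t)$ and again $\tau=\int dt/r\to\infty$. If $\ln r-\kappa|Z|$ were bounded, then $r$ would be bounded, contradicting Eq. (12). Thus $r\to\infty$, and the inequality for $|Z|'$ gives $Z\to0$. $\square$

### B.3 Proof of Theorem 3 and Eq. (6)

Part (i) follows from Theorem 2 and Proposition 1.

**The coefficient $g_2$.** Let $F(W,b)=\mathbb E\max_k(w_k^\top x+b_k)$. For $W\in\mathcal M$ of rank $K-1$, the vector $Wx$ has a nondegenerate Gaussian density $\varphi_\Sigma$ on $\mathbf 1^\perp$, with covariance $\Sigma=WW^\top$. Hence
$$F(W,b)=\frac{\mathbf 1^\top b}{K}+\int_{\mathbf 1^\perp}\max_kz_k\ \varphi_\Sigma(z-\Pi b)\,dz$$
is real-analytic in $(\Sigma,b)$.

The gradient $\nabla_WF(V,b)$ equals $\mathbb E[e_{k}x^\top]$, where $k$ is the maximizing index. Its $b$-derivatives of every order are bounded, because changing $b$ amounts to translating $x$. With centered Gumbel variables, which have variance $\pi^2/6$,
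$$g(r)=\nabla_WF(V,0)-\mathbb E_G\nabla_WF(V,G/r).$$
Taylor's theorem gives
$$g_2=-\nabla\widehat\Phi(V),\qquad \widehat\Phi(W):=\frac{\pi^2}{12}\sum_k\partial_{b_k}^2F(W,0).$$
The function $\widehat\Phi$ is analytic in $\Sigma$ and homogeneous of degree $-1$ in $W$. By Euler's identity and Lemma 2, for every simplex $V$,
$$\widehat\Phi(V)=\langle V,g_2\rangle=\frac{\pi^2}6\sum_{i<j}\frac{\sigma_{\{i,j\}}}{\|v_i-v_j\|}, \tag{13}$$
where the areas $\sigma_{\{i,j\}}$ are those of $V$.

Proof of (ii): Take powers of $\Sigma=VV^\top$ on $\mathbf 1^\perp$. Eq. (3) gives
$$A^{-1}V=\frac1N\Sigma^{1/N-1}V=\frac12\nabla_V\operatorname{tr}\Sigma^{1/N}.$$
For a function $f$ of $\Sigma$, we have $\nabla_Vf=2(\nabla_\Sigma f)V$. Since $V$ has rank $K-1$, it follows that $m>2$ if and only if $\nabla_\Sigma\widehat\Phi$ is parallel to $\nabla_\Sigma\operatorname{tr}\Sigma^{1/N}$.

This is an analytic condition on the connected cone of positive definite operators on $\mathbf 1^\perp$. It therefore holds either on a null set or everywhere. If it held everywhere, $\widehat\Phi$ would be constant on the connected level set $\operatorname{tr}\Sigma^{1/N}=1$.

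To exclude this, fix affinely independent $v_1,v_3,\dots,v_K$ and a unit vector $n$ orthogonal to their differences. Put $v_2=v_1+\epsilon n$ and center the rows. The set $\Gamma_{\{1,2\}}$ does not depend on $\epsilon$, so Eq. (13) gives $\widehat\Phi\ge c/\epsilon$. Since $K\ge3$, the quantity $\operatorname{tr}\Sigma^{1/N}$ has a positive finite limit as $\epsilon\to0$. After rescaling, $\widehat\Phi$ is unbounded on the level set.

The exceptional covariances thus form a null set. So do the exceptional teachers, because $V\mapsto VV^\top$ is a submersion at rank $K-1$. The rates follow from Theorem 2.

Proof of (iii): For a triangle, each $\Gamma_e$ is half of a hyperplane, so all $\sigma_e$ equal $1/(2\sqrt{2\pi})$. The squared side lengths $\ell_e^2$ are linear coordinates for $\Sigma$. In these coordinates, $\widehat\Phi\propto\sum_e\ell_e^{-1}$ and $\operatorname{tr}\Sigma=\frac13\sum_e\ell_e^2$. Their gradients are parallel only when all side lengths are equal.

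Proof of Eq. (6): Let $K=3$ and $N=d=2$, and let $a_e$ be the three edge vectors. Left multiplication by $V^\top$ is injective on $\mathcal M$. Applying it to $g_2$ and $A^{-1}V$ shows that $m>2$ if and only if
$$\sum_e\frac{a_ea_e^\top}{\|a_e\|^3}\ \propto\ \Big(\sum_ea_ea_e^\top\Big)^{1/2}.$$
For the edges $(2,0)$ and $(\pm1,h)$, put $\ell=\sqrt{1+h^2}$. The two sides are $\operatorname{diag}(\frac12+2\ell^{-3},\,2h^2\ell^{-3})$ and $\operatorname{diag}(\sqrt6,\sqrt2\,h)$. They are proportional exactly when Eq. (6) holds. $\square$
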